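# Worst-Case Limits of Greedy RBF Landmarks for the Scalable Optimal Margin Distribution Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The *scalable optimal margin distribution machine* (SODM) forms its partitions by stratified sampling around $S$ landmarks, chosen from the data by greedily maximizing a Gram determinant. However, its analysis does not say how well these landmarks cover the data. This paper studies the worst case for the RBF kernel of fixed bandwidth on a cube of fixed dimension $N$, in exact arithmetic. We construct data sets, with a prescribed first landmark, on which the covering radius is at least $cS^{-600/N^2}$. We also prove that it never exceeds $CS^{-1/(N(N+2))}\log^4S$. The exponent thus has order $1/N^2$, whereas $1/N$ is attainable, and the greedy rule is polynomially suboptimal for $N>600$. For data with separated classes and partitions of size $m$, the worst-case expected gap between the local and global objectives is $S^{-\Theta(1/N^2)}/m$. At most $S\log_2S$ exchanges of landmarks restore the optimal covering rate up to a logarithm.

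## 1 Introduction

The *optimal margin distribution machine* (ODM) [Zhang and Zhou, 2019] is a kernel classifier that controls both the mean and the variance of the margins. To train it on large data, Wang et al. [2023] propose SODM, which solves local problems on partitions designed to resemble the whole data set. Landmarks are added one at a time so as to maximize their Gram determinant, every instance joins the stratum of its nearest landmark, and every stratum is dealt out evenly at random. A similar choice of centers appears in ParK [Carratino et al., 2021]. The determinant rewards landmarks whose *span* is close to every instance, but stratification needs a *single landmark* close to every instance. We ask how much is lost between these two requirements.

Earlier work related to this question falls into three groups. The first studies the same rule under the name P-greedy [De Marchi et al., 2005] and bounds the distance to the span [Santin and Haasdonk, 2017; Neumayer et al., 2026]. For kernels of finite Sobolev smoothness on regular domains, such bounds imply the optimal covering radius $O(S^{-1/N})$ [Wenzel et al., 2021]. This argument is unavailable for the RBF kernel, whose values can be predicted arbitrarily well from distant points; Yarotsky [2013] uses that effect to defeat optimization by expected improvement. Santin and Haasdonk [2017, Section 4.1] suggest that the covering radius should still decay algebraically for infinitely smooth kernels, and leave both this claim and the rate open. The second group studies the instability of greedy pivoting. It can be exponential for general matrices [Kahan, 1966] and is removed by exchanges [Gu and Eisenstat, 1996], but these examples are not RBF matrices in a fixed dimension. The third group studies Leja points, the polynomial analogue, whose Lebesgue constants grow only polynomially on an interval [Andrievskii and Nazarov, 2021; Pouchol, 2026].

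We show that Kahan's instability can be built into the RBF kernel in a fixed dimension, where it hides an isolated instance from the greedy rule for a long time. We also bound how long this can last. For a fixed cube and bandwidth, our contributions are as follows.

1. We construct data sets on which the greedy landmarks have covering radius at least $cS^{-600/N^2}$.
2. We prove an upper bound with exponent $1/(N(N+2))$, up to logarithms, on every compact set. This confirms the algebraic decay expected by Santin and Haasdonk for the RBF kernel, and shows that our exponent is optimal up to an absolute constant factor.
3. We show that, for separated classes, the squared covering radius determines the worst-case expected objective gap of SODM. Landmark exchanges improve the exponent of this gap from order $1/N^2$ to $2/N$.

Section 2 fixes the setting, Section 3 states the results and outlines their proofs, and Section 4 concludes. Appendix A contains the complete proofs.

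## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Hilbert norm. After translating and rescaling, the instances lie in $\Omega=[-a,a]^N$ and the kernel is
$$\kappa(x,z)=e^{-|x-z|^2/2}=\langle\phi(x),\phi(z)\rangle .$$
The number $a>0$ encodes the bandwidth and is arbitrary but fixed. Positive constants $c,C$ may depend on $N$ and $a$ and may change from line to line. All arithmetic is exact.

### 2.1 Optimal Margin Distribution Machine

Fix $\lambda>0$, $\theta\in[0,1)$ and $\upsilon\in(0,1]$, and put $\lambda'=\lambda/(1-\theta)^2$. On a data set $\{(x_i,y_i)\}_{i\in[M]}$ with $y_i=\pm1$, ODM minimizes
$$p(w)=\frac12\|w\|^2+\frac1M\sum_{i\in[M]}\psi\big(y_i\langle w,\phi(x_i)\rangle\big),\qquad \psi(t)=\frac{\lambda'}2\Big[(1-\theta-t)_+^2+\upsilon(t-1-\theta)_+^2\Big].$$
The minimizer is $w^\star$ and the minimum is $p^\star$.

### 2.2 Partition Strategy

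Let $X\subset\Omega$ be the set of distinct instances, from which the landmarks are drawn. For a finite $Z\subset X$, define the *residual*, the *threshold* and the *covering radius* by
$$P_Z(x)=\operatorname{dist}\big(\phi(x),\operatorname{span}\phi(Z)\big),\qquad T(Z)=\max_{x\in X}P_Z(x),\qquad h(X,Z)=\max_{x\in X}\min_{z\in Z}|x-z|.$$
SODM takes the first instance as $z_1$. Adding $x$ to $Z$ multiplies the Gram determinant by $P_Z(x)^2$, so each later landmark is a maximizer of the current residual. We call these the *greedy landmarks* and write $Z_S=\{z_1,\dots,z_S\}$. The process stops if $X$ is exhausted.

The strata $\mathcal C_1,\dots,\mathcal C_S$ are the nearest-landmark cells, with copies of an instance kept together. Each stratum is split uniformly at random into $K\ge2$ equal pieces, and we assume that its size is divisible by $K$. The $k$-th partition takes the $k$-th piece of every stratum and has size $m=M/K$. Its ODM objective is $p_k$, with minimum $p_k^\star$.

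The benchmark radius is $S^{-1/N}$. Farthest-point selection [Gonzalez, 1985] attains it up to a constant, and no rule does better on a regular grid with just over $S$ points.

## 3 Main Results

### 3.1 Lower Bound

We begin with the construction.

**Theorem 1.** *For every $N$, $a$ and $S$, there are a set $X\subset\Omega$ of at most $CS$ points and a first landmark $z_1\in X$ such that, however ties are broken, the greedy landmarks satisfy*
$$h(X,Z_S)\ge cS^{-600/N^2}.$$

*Proof sketch.* We isolate the origin and keep its residual below the threshold. This requires the landmarks to predict the kernel at some nearby sites far more accurately than the threshold guarantees.

Each site receives a chain of *gates*. A gate is a close pair of points, together with helper points on at most three lines. Given the helpers, the difference of the pair measures a chosen combination of three high-order directional derivatives. These derivatives are nearly orthonormal in the feature space, so a chain behaves like a banded Kahan matrix. The greedy rule must complete the gates in order, and doing so gains a factor exponential in the length of the chain.

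For a large integer $R$, we isolate the origin by $R^{-36}$. One stage of chains protects it while $\log(1/T)$ grows by a factor $R$, and each stage needs only four coordinates of its own. With $\Theta(N)$ stages the origin survives until $\log(1/T)=R^{\Theta(N)}$. Meanwhile, a grid in $\Theta(N)$ coordinates keeps the threshold above that level for $R^{\Theta(N^2)}$ steps. See Appendix A.2. ∎

Theorem 1 exceeds the benchmark by a power of $S$ when $N>600$; we have not optimized this constant. For such $N$ and large $S$, the same example has Lebesgue constant at least $\exp(cS^{1/N-600/N^2})$, as shown at the end of Appendix A.3. Greedy RBF interpolation can therefore be superpolynomially unstable in a fixed dimension.

### 3.2 Upper Bound

The next theorem shows that the order of the exponent cannot be lowered further.

**Theorem 2.** *For every compact $X\subset\Omega$, every first landmark, every tie-breaking and every $S\ge2$, the greedy landmarks satisfy*
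$$h(X,Z_S)\le CS^{-\frac1{N(N+2)}}\log^4S .$$

*Proof sketch.* A point far from all landmarks can have a tiny residual only if its interpolation coefficients are huge. Multiplying this one approximate linear relation by polynomials gives many relations. An inequality between approximation errors at different precisions shows that enough of them are independent. On the other hand, the normalized Cholesky factor has bounded entries and principal minors equal to one, so it cannot support many such relations. See Appendix A.3. ∎

Together, the two theorems say that guaranteeing a small radius $h$ on all data sets takes $h^{-\Theta(N^2)}$ greedy landmarks, although $O(h^{-N})$ well-chosen ones suffice.

### 3.3 Repair by Exchanges

The polynomial loss comes from never revising a landmark. Call $Z$ *exchange-stable* if no replacement of one landmark by a point of $X$ multiplies the Gram determinant by more than $4$.

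**Theorem 3.** *Let $X\subset\Omega$ be finite and $2\le S\le|X|$. Every exchange-stable set of $S$ landmarks satisfies $h(X,Z)\le CS^{-1/N}\log S$. Such a set is reached from the greedy landmarks by at most $S\log_2S$ exchanges.*

*Proof sketch.* Exchange stability bounds every interpolation coefficient by $2$. The first step in the sketch of Theorem 2 then gives the radius directly. See Appendix A.4. ∎

### 3.4 Consequences for SODM

Theorem 2 of Wang et al. [2023] bounds the difference between the local and global dual optima, which equals $p^\star-p_k^\star$. That bound gives no rate in $S$ or $m$. We determine the worst case of the expectation of this gap. From here on, constants may also depend on $\lambda,\theta,\upsilon$ and the separation $\gamma$ below.

**Theorem 4.** *Let $X\subset\Omega$ be a finite labeled set in which oppositely labeled points are at distance at least $\gamma>0$. Let $Z\subset X$ be any nonempty set of landmarks and put $h=h(X,Z)$. Every data set whose distinct instances form $X$, and whose stratum sizes are divisible by $K$, satisfies*
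$$0\le \mathbb E\,[p^\star-p_k^\star]\le Ch^2/m .$$
*Moreover, there are such data sets with arbitrarily large $m$ and $\mathbb E\,[p^\star-p_k^\star]\ge ch^2/m$.*

*Proof sketch.* The gap is comparable to the variance of the local gradient at $w^\star$. That variance is comparable to $1/m$ times the variance of the instance gradients within strata. See Appendix A.5. ∎

Repeating instances does not change the greedy landmarks. Let $\Gamma(S)$ be the supremum of $m\,\mathbb E[p^\star-p_k^\star]$ over all data sets as in Theorem 4, with greedy landmarks. Theorems 1, 2 and 4 give
$$cS^{-1200/N^2}\ \le\ \Gamma(S)\ \le\ CS^{-\frac2{N(N+2)}}\log^8S .$$
No analysis of the original strategy can therefore reach an exponent of order larger than $1/N^2$. After exchanges, the same supremum is at most $CS^{-2/N}\log^2S$.

## 4 Conclusion

For the RBF kernel on a fixed cube, greedy determinant landmarks cover the data at an algebraic rate whose worst-case exponent has order $1/N^2$. For separated classes, the expected objective gap of SODM inherits this order, and exchanges improve it to order $1/N$.

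The lower bound concerns guarantees rather than typical behavior. Its data set depends on $S$, and its scales lie far below floating-point precision. Future work includes the exact exponent, the smallest dimension in which the greedy rule loses a power of $S$, and the rate when $X$ is a fixed regular domain.

## A Theoretical Proof

Symbols introduced in A.2–A.5 are local to their subsection.

### A.1 Preliminaries

We work in the Fock space $\mathbb F$ [Bargmann, 1961] of entire functions $f=\sum_\alpha f_\alpha x^\alpha$ with finite norm
$$\|f\|^2=\sum_\alpha\alpha!\,|f_\alpha|^2=\pi^{-N}\int_{\mathbb C^N}|f(z)|^2e^{-|z|^2}dz .$$
Evaluation at $x$ is represented by $k_x=e^{\langle\cdot,x\rangle}$, and we may take $\phi(x)=e^{-|x|^2/2}k_x$. The following facts follow from these formulas and Cauchy's estimates.

**(F1)** Functions of norm at most $2$, and their first two derivatives, are bounded by a constant on any fixed bounded subset of $\mathbb C^N$.

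**(F2)** For $x$ in such a subset, the part of $k_x$ of degree at least $n$ has norm at most $Cn^{-n/3}$, hence also at most $Ce^{-n}$. The polynomials of degree less than $n$ form a space of dimension at most $n^N$.

**(F3)** Let $q$ be a polynomial of degree at most $n$, and let $|q|_1$ be the sum of the absolute values of its coefficients. Then $\|q\|\le\sqrt{n!}\,|q|_1$ and $|q|_1\le e^{N/2}\|q\|$. The norm is rotation invariant, and it is multiplicative on functions of disjoint sets of coordinates. Also $\|\langle v,\cdot\rangle^n\|=\sqrt{n!}\,|v|^n$.

**(F4)** Let $\Pi$ be the orthogonal projection onto the functions vanishing on $Z$. Then $P_Z(x)=e^{-|x|^2/2}\|\Pi k_x\|$. Every $f$ vanishing on $Z$ thus satisfies $|f|\le C\,T(Z)\|f\|$ on $X$.

### A.2 Proof of Theorem 1

A grid with more than $S$ but at most $CS$ points gives radius at least $cS^{-1/N}$. This settles $N\le600$ and bounded $S$. So let $N>600$, $q=\lfloor(N-1)/8\rfloor$ and $d=2q$. Let $R$ be a large integer and put $h_0=R^{-36}$. All asymptotic notation refers to $R\to\infty$ and is uniform in everything except $N$ and $a$. We write $T=T(Z)$ for the current landmarks $Z$.

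The first coordinate is called $\tau$, with unit vector $e_1$. There are $2d$ *shared* coordinates $y,u\in\mathbb R^d$. Each use of the next lemma takes four further *private* coordinates $y_0,w_0,w_1,w_2$.

**Lemma 1.** *Let $\Delta$ be an integer with $R^{10}\le\Delta\le R^q$. For $i\in[\Delta]$, let $\tau_i=h_0(1+i/\Delta)$ and let a level $\ell_i\ge R^7\Delta$ be given. For large $R$ there is a set $\mathcal A\subset\Omega$ of at most $3R^3\Delta^2$ points, each with $\tau>h_0$ and supported on the first, shared and private coordinates, with the following property. Let $X\subset\Omega$ be a finite set containing $\mathcal A$, and suppose the private coordinates vanish on $X\setminus\mathcal A$. Then at every step of a greedy run on $X$, and for every $i$,*
$$T\le e^{-\ell_i}\quad\Longrightarrow\quad\|\Pi k_{\tau_ie_1}\|\le e^{-\ell_i-\Delta/10}.$$

*Proof.* Set
$$t=R^3,\qquad \eta=e^{-R\Delta},\qquad\rho=e^{-R^3\Delta},\qquad\sigma=\tfrac1{10},\qquad\omega(r)=\prod_{n=0}^{t-1}(r-n\rho),$$
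$$A_i=\omega'(0)\,e^{\tau_i^2/2}/\sqrt{t!},\qquad \varepsilon_i=R\sigma^{-\Delta}e^{-\ell_i},\qquad\delta_i=\varepsilon_i/A_i .$$
Since $|\omega'(0)|=(t-1)!\,\rho^{t-1}$ and $\rho^t=e^{-R^6\Delta}$, we have
$$\rho^t\le|A_i|\le1,\qquad e^{-\ell_i}\le|\delta_i|\le\rho^{2t}.\tag{1}$$

**The points.** Because $\Delta^2\le R^d$, we can choose distinct $y^{(j)}\in[R]^d$ for $j\in[\Delta]$ and distinct $u_{ij}\in R^{-1}[R]^d$ for $(i,j)\in[\Delta]^2$. The *direction* $v_{ij}$ has $u=u_{ij}$, $w_{j\bmod3}=1$, and all other coordinates zero. Put $\mu_{ij}=\sigma^j|v_{ij}|^{-t}$. Gate $(i,j)$, the $j$-th gate of *chain* $i$, consists of the following points. Terms whose second index is below $1$ are omitted throughout.

- Its *base* is $b_{i1}=\tau_ie_1$ if $j=1$. If $j\ge2$, the base $b_{ij}$ has $\tau=\tau_i$, $y_0=\eta$, $y=\eta y^{(j)}$, and all other coordinates zero.
- Its *helpers* are $b_{ij}+n\rho v_{il}$ for $n\in[t-1]$ and $l\in\{j-2,j-1,j\}$.
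- Its *twin* is
$$b'_{ij}=b_{ij}+\delta_i\big(\mu_{ij}v_{ij}-\tfrac34\mu_{i,j-1}v_{i,j-1}-\tfrac12\mu_{i,j-2}v_{i,j-2}\big).$$

Let $\mathcal A$ contain all these points except the bases $b_{i1}$. All of them have norm $o(1)$, and $|b'_{ij}-b_{ij}|\le|\delta_i|$. Gate $(i,1)$ is *closed* when its twin is in $Z$. A gate with $j\ge2$ is *closed* when both its base and its twin are in $Z$. Other gates are *open*.

**Step 1: polynomials that isolate a gate.** Let $\mathcal L_i(\tau)$ be the Lagrange polynomials of the nodes $\tau_i$, and let $\mathcal M_j$ be the tensor Lagrange polynomial of $y^{(j)}$ in $[R]^d$. Put
$$\chi_{i1}=\mathcal L_i(\tau)(1-y_0/\eta),\qquad \chi_{ij}=\mathcal L_i(\tau)\,(y_0/\eta)\,\mathcal M_j(y/\eta)\quad(j\ge2).$$
Then $\chi_{ij}$ equals $1$ on gate $(i,j)$ and $0$ on all other gates. The two Lagrange factors have degrees at most $\Delta$ and $dR$, and coefficient sums at most $(2\Delta/h_0)^\Delta$ and $(2/\eta)^{dR}$. By (F3),
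$$\|\chi_{ij}\|\le e^{CR^2\Delta}\le\rho^{-1/2}.$$
Next put
$$\Psi_{ij}=\chi_{ij}\prod_{n=1}^{t-1}\Big(1-\frac{w_0+w_1+w_2}{n\rho}\Big).$$
This vanishes on all helpers and on all other gates. It equals $1$ at $b_{ij}$ and $1+o(1)$ at $b'_{ij}$. For $j\ge2$ it also vanishes on $X\setminus\mathcal A$. Both $\Psi_{ij}$ and $w_{j\bmod3}\Psi_{ij}$ have norm at most
$$\rho^{-1/2}\sqrt{t!}\,(4/\rho)^t\le\rho^{-3t/2}.$$

If $j\ge2$ and neither $b_{ij}$ nor $b'_{ij}$ is in $Z$, then $\Psi_{ij}$ vanishes on $Z$, and (F4) gives $T\ge c\rho^{3t/2}$. In view of (1), this proves:

$(\ast)$ If $T=O(|\delta_i|)$, every open gate of chain $i$ can be closed by selecting a single point.

**Step 2: what a twin measures.** Fix a chain, drop its index $i$, and assume $T=O(|\delta|)$. Write $\hat v=v/|v|$ and define the unit vectors
$$\xi_l=e^{\tau_i\tau-\tau_i^2/2}\,\langle\hat v_l,\cdot\rangle^t/\sqrt{t!}.$$
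Differentiating the reproducing formula gives
$$\partial_{v_l}^tf(b_1)/t!=e^{\tau_i^2/2}|v_l|^t\langle f,\xi_l\rangle/\sqrt{t!}.$$

Let $f$ be a unit vector vanishing on $Z$. By (F4) it is $O(|\delta|)$ on $X$. By (F1) it is also $O(|\delta|)$ at $b_1$, which is within $|\delta|$ of $b_1'$. For a direction $v_l$ of gate $j$, let $F(r)=f(b_j+rv_l)$, and let $I$ be its interpolating polynomial at the zeros of $\omega$. The derivatives at $0$ of the corresponding Lagrange polynomials have absolute sum at most $2^t/\rho$. Hence $I'(0)=O(2^t|\delta|/\rho)$. Hermite's remainder formula gives
$$F'(0)=I'(0)+\omega'(0)\cdot\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{F(\zeta)}{\zeta\,\omega(\zeta)}\,d\zeta .$$
On the circle, $\omega(\zeta)=\zeta^t(1+O(t^2\rho))$ and $F(\zeta)=f(b_1+\zeta v_l)+O(R\eta)$. The normalized integral is therefore $\partial^t_{v_l}f(b_1)/t!+O(R\eta)$. Using (1) and $R\sqrt{t!}\le\eta^{-1/2}$, we obtain
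$$\delta\mu_l\,\partial_{v_l}f(b_j)=\varepsilon\sigma^l\langle f,\xi_l\rangle+O(\varepsilon\sqrt\eta).$$
The second-order Taylor error in $f(b_j')-f(b_j)$ is $O(\delta^2)=O(\varepsilon\sqrt\eta)$ as well.

Define
$$V=\Pi k_{b_1},\qquad E_l=\varepsilon\sigma^l\,\Pi\xi_l,\qquad Y_1=\Pi k_{b_1'},\qquad Y_j=\Pi(k_{b_j'}-k_{b_j})\quad(j\ge2),$$
with $E_l=0$ for $l\le0$. Since $f$ was an arbitrary unit vector in the range of $\Pi$, we have, in norm,
$$Y_j=E_j-\tfrac34E_{j-1}-\tfrac12E_{j-2}+1_{j=1}V+O(\varepsilon\sqrt\eta).\tag{2}$$
A closed gate has $Y_j=0$. If selecting one point would close gate $j$, that point has residual $(1+o(1))\|Y_j\|$.

**Step 3: the variable of an open gate is almost unobserved.** Suppose that those of the gates $j,j+1,j+2$ of this chain that exist are open. We claim
$$\|\Pi\xi_j\|=1-o(1),\qquad|\langle\Pi\xi_j,V\rangle|\le o(1)\|V\|.\tag{3}$$
It suffices to find $g$ with $\|g-\xi_j\|=o(1)$ that vanishes on $Z\cup\{b_1\}$, because then $\Pi g=g$ and $\langle g,V\rangle=0$.

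For each of the $\Delta^2$ directions $v$, let $w_v$ be its nonzero private coordinate, and put
$$H_v=|v|\,w_v\,\langle\hat v,\cdot\rangle^{t-1}.$$
The linear form $|v|w_v$ equals $\langle\hat v,\cdot\rangle$ plus a bounded form orthogonal to it. So $H_v(\hat v)=1$, and (F3) gives
$$\|H_v-\langle\hat v,\cdot\rangle^t\|=O\big(\sqrt{(t-1)!}\big)=o(\sqrt{t!}).$$
Distinct directions are at least $1/R$ apart, have nonnegative entries, and lie in a bounded part of the hyperplane $w_0+w_1+w_2=1$. Thus $0\le\langle\hat v,\hat v'\rangle\le1-c/R^2$ and $|H_v(\hat v')|\le Ce^{-cR}$ for $v'\ne v$. The matrix $(H_v(\hat v'))$ has order at most $R^d$, so it differs from the identity by $o(1)$ in absolute row and column sums. Inverting it yields a linear combination $G$ of the $H_v$ that vanishes at every direction except $v_j$ and satisfies $\|G-\langle\hat v_j,\cdot\rangle^t\|=o(\sqrt{t!})$.

Start from $g_0=e^{\tau_i\tau-\tau_i^2/2}G/\sqrt{t!}$, which is within $o(1)$ of $\xi_j$. It is homogeneous of degree $t$ in $(w,u)$. It vanishes at all bases, and at all helpers except those in direction $v_j$. That direction is used only by gates $l\in\{j,j+1,j+2\}$ of our chain. We make three corrections.

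(a) In each of these gates, $g_0(b_l+rv_j)=c_lr^t$ with $c_l=O(1)$. Add
$$c_l\,\chi_{il}\cdot\big(\omega(w_{v_j})-w_{v_j}^t\big).$$
The function becomes $c_l\omega(r)$ on this line. It is unchanged on the other lines of the gate, where $w_{v_j}=0$. The correction has norm $O(\rho^{-1/2}\sqrt{t!}\,t^2\rho)=o(1)$. The function now vanishes at all bases and helpers.

(b) Suppose the twin of one of these gates is in $Z$. As the gate is open, its index $l$ is at least $2$ and its base is not in $Z$. The value at the twin is $O(|\delta|)$ by (F1). Cancel it with a multiple of $\Psi_{il}$. This correction has norm $O(\rho^{t/2})$ and affects no other point of $Z$.

(c) At the twin of any other gate $(i',j')$, the value is $O(|\delta_{i'}|^t)$ by homogeneity. Cancel it with a multiple of $w_{j'\bmod3}\Psi_{i'j'}$. This polynomial equals $(1+o(1))\delta_{i'}\mu_{i'j'}$ at that twin and vanishes elsewhere on $X$. Since $\mu_{i'j'}\ge\rho$, these corrections have total norm $O(\Delta^2\rho^{t/2-1})=o(1)$.

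Every term used vanishes wherever the four private coordinates are zero, in particular on $X\setminus\mathcal A$ and at $b_1$. The resulting function is the required $g$, and (3) follows.

**Step 4: the gates close in order.** Let $\beta_0=0$, $\beta_1=1$ and $\beta_l=\frac34\beta_{l-1}+\frac12\beta_{l-2}$. For $l\ge1$ we have $\beta_l\ge\frac34\beta_{l-1}$ and, by induction, $\beta_l\ge\frac12(9/8)^l$.

Suppose $T=O(|\delta|)$ and the closed gates of the chain are exactly $1,\dots,j-1$. Solving (2) successively gives $E_l=-\beta_lV+O(2^l\varepsilon\sqrt\eta)$ for $l<j$, and hence
$$E_l=-\beta_lV+o(\varepsilon\sigma^\Delta)\qquad(l<j).\tag{4}$$
If $j\le\Delta$, put $U=(\varepsilon^2\sigma^{2j}+\beta_j^2\|V\|^2)^{1/2}$. For the gates that exist, (2) and (4) give
$$Y_j=E_j+\beta_jV+o(U),\qquad Y_{j+1}=E_{j+1}-\tfrac34E_j+\tfrac12\beta_{j-1}V+o(U).$$
By (3), $\|Y_j\|=(1+o(1))U$ and $\|Y_{j+1}\|\le(\sigma+\frac34+o(1))U$. For $l\ge j+2$, (2) directly gives $\|Y_l\|\le(\sigma^2+\frac34\sigma+\frac12+o(1))U$. Therefore
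$$\|Y_j\|\ge\tfrac12\varepsilon\sigma^\Delta,\qquad\|Y_l\|\le0.9\,\|Y_j\|\quad(l>j).\tag{5}$$

We now show that the closed gates always form an initial segment of the chain. This holds after the first landmark. Suppose it holds at some step, $j$ is the first open gate, and the next landmark closes a gate $l>j$. That landmark is within $|\delta|$ of a point of $Z$, so $T=O(|\delta|)$. By $(\ast)$ some point would close gate $j$, and by (5) it has a strictly larger residual. This contradicts the greedy rule.

Finally, let $T\le e^{-\ell_i}$, so that $T\le|\delta|$ by (1). If some gate were open, $(\ast)$ and (5) would give $T\ge\frac13\varepsilon\sigma^\Delta=\frac13Re^{-\ell_i}$, which is impossible. So all gates are closed, and (4) with $l=\Delta$ gives $\beta_\Delta\|V\|\le2Re^{-\ell_i}$. Since $\log(9/8)>1/10$, the lemma follows. ∎

**The data set.** Let $X$ be the union of four parts.

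1. The origin.
2. A *segment* of $O(R^{3q})$ points $re_1$ with $r\in[h_0,a]$, including both endpoints, with gaps at most $R^{-3q}$. The first landmark is $z_1=h_0e_1$.
3. For each *stage* $s=17,\dots,q-1$, the set of Lemma 1 with $\Delta=R^{s-7}$ and four private coordinates of its own. Its indices $i$ are divided into $R^9$ groups of size $J=R^{s-16}$. The groups receive the levels $R^s+nR^{s-8}$, $0\le n<R^9$.
4. A *block* of all points with $\tau=a$, each shared coordinate in $(a/n_0)[n_0]$, and all other coordinates zero, where $n_0=R^{q-1}$.

This uses at most $1+8q\le N$ coordinates, and the hypothesis of Lemma 1 holds for every stage. The block has $B=R^{4q(q-1)}$ points, and $|X|\le CB$. Every point except the origin has $\tau\ge h_0$.

**The threshold stays large.** Suppose $|Z|<B$. Some nonzero combination $f$ of the $B$ tensor Lagrange polynomials of the block vanishes on $Z$. Scale it so that its largest absolute value on the block is $1$. By (F3), $\|f\|\le e^{Cn_0\log n_0}$. Then (F4) gives
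$$L:=\log(1/T)\le R^q .$$

**The origin is not selected.** We show that $P_Z(0)=o(T)$ whenever $L\le R^q$. Let $f$ be a unit vector vanishing on $Z$, and put $F(\zeta)=f(\zeta e_1)$. We must show $F(0)=o(T)$.

Take a positive integer $n$ with $L\le n\le R^q$. By (F2), the Taylor polynomial of $F$ of degree less than $n$ is within $CT$ of $F$ on $|\zeta|\le a$. By (F4) this polynomial is $O(T)$ at the segment points. Since $n^2R^{-3q}=o(1)$, Markov's inequality extends that bound to all of $[h_0,a]$. Bernstein's inequality states that a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^n$ at every $\zeta\in\mathbb C$. After rescaling the interval, it yields
$$|F(\zeta)|\le CTe^{Cn\sqrt r}\qquad(|\zeta|\le r,\ \ h_0\le r\le a).\tag{6}$$

If $L\le R^{17}$, take $n=R^{17}$ and $r=R^{-34}$. Since $F(h_0)=0$, Cauchy's estimate gives $|F(0)|\le CTh_0/r=o(T)$.

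Otherwise $R^s<L\le R^{s+1}$ for some stage $s$. Choose a group of this stage whose level lies in $[L-R^{s-8},L]$. By Lemma 1, at its $J$ nodes,
$$|F(\tau_i)|\le T\exp\big(R^{s-8}-R^{s-7}/10\big).$$
These nodes lie in $[h_0,2h_0]$ and are at least $h_0/\Delta$ apart. Their Lagrange polynomials therefore have absolute sum at most $(2\Delta)^J=\exp(O(R^{s-16}\log R))$ at $0$. So the interpolant of $F$ at these nodes is $o(T)$ at $0$. Apply Hermite's formula on $|\zeta|=10h_0$, using (6) with $n=R^{s+1}$. The interpolation error at $0$ is at most
$$4^{-J}\cdot CT\exp(CR^{s-17})=o(T),$$
because $J=R^{s-16}$. Hence $F(0)=o(T)$ in this case too.

The origin is thus not among the first $B$ landmarks. Given a large $S$, take $R=\lceil S^{1/(4q(q-1))}\rceil$. Then $S\le B\le CS$, and
$$h(X,Z_S)\ge h_0\ge cS^{-9/(q(q-1))}.$$
Since $q\ge(N-8)/8$, the exponent is at most $576/((N-8)(N-16))$, which is at most $600/N^2$ for $N>600$. ∎

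### A.3 Proof of Theorem 2

Write $\sum_ic_i(x)\phi(z_i)$ for the projection of $\phi(x)$ onto the span of the landmarks, and put $\Lambda(x)=\sum_i|c_i(x)|$. The Lebesgue constant is $\max_{x\in X}\Lambda(x)$.

**Lemma 2.** *Let $x\in\Omega$ be at distance $h$ from $Z$, and let $P_Z(x)\le e^{-L}$ with $L$ sufficiently large. Then*
$$h\le C\,\frac{\log L}L\,\log\big(2+\Lambda(x)\big).$$

*Proof.* Let $D$ be the diameter of $\Omega$, let $n=\lfloor L/(4\log L)\rfloor$, and let $\mathsf T_n$ be the Chebyshev polynomial. We use the classical peaking polynomial
$$f(z)=\frac{\mathsf T_n\big(1+2(h^2-|z-x|^2)/D^2\big)}{\mathsf T_n(1+2h^2/D^2)} .$$
The denominator is $\cosh(2n\operatorname{arsinh}(h/D))\ge\frac12e^{nh/D}$. Thus $f(x)=1$ and $|f|\le2e^{-nh/D}$ on $Z$. By (F3), $\|f\|\le C^n\sqrt{(2n)!}\le e^{L/2}$. Pairing $f$ with $\phi(x)-\sum_ic_i(x)\phi(z_i)$ gives
$$e^{-|x|^2/2}\le e^{-L/2}+2\Lambda(x)e^{-nh/D}.$$
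The left side is bounded below on $\Omega$, and the claim follows. ∎

The next lemma is a quantitative analogue of the classical polynomial growth bounds for Hilbert functions of point sets. Its proof uses the standard product and domination properties of kernels [Aronszajn, 1950].

**Lemma 3.** *For every subspace $\mathcal V\subset\mathbb F$ of finite dimension $r$ and every integer $t\ge1$, there is a subspace $\mathcal V'\subset\mathbb F$ of dimension at most $2t^{N+1}r$ such that, for all $x$,*
$$\operatorname{dist}(k_x,\mathcal V')\le\sqrt2\,\operatorname{dist}(k_x,\mathcal V)^t .$$

*Proof.* Let $\mathcal K$ and $\mathcal K_0$ be the reproducing kernels of $\mathbb F$ and $\mathcal V^\perp$. The pointwise power $\mathcal K^t$ is the kernel of the Fock space $\mathbb F_t$ with measure $(t/\pi)^Ne^{-t|z|^2}dz$. Denote its evaluation vectors by $k_z^{(t)}$.

By the Schur product theorem, both $\mathcal K_0^t$ and $\mathcal K^t-\mathcal K_0^t$ are positive semidefinite. So there is an operator $0\preceq H\preceq I$ on $\mathbb F_t$ with $\langle Hk_{z'}^{(t)},k_z^{(t)}\rangle=\mathcal K_0(z,z')^t$. Put $u(z)=\mathcal K_0(z,z)e^{-|z|^2}\in[0,1]$. Then
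$$\operatorname{tr}(I-H)=\Big(\frac t\pi\Big)^N\int(1-u^t)\,dz\le\frac{t^{N+1}}{\pi^N}\int(1-u)\,dz=t^{N+1}r .$$
The eigenvectors of $I-H$ with eigenvalue above $1/2$ therefore span a space of dimension at most $2t^{N+1}r$. The projection onto its orthogonal complement is at most $2H$. Hence the squared distance from $k_x^{(t)}$ to this space is at most
$$2\mathcal K_0(x,x)^t=2\operatorname{dist}(k_x,\mathcal V)^{2t}.$$
Finally, $\mathcal K^t-\mathcal K$ is positive semidefinite, so $k_z^{(t)}\mapsto k_z$ extends to a contraction from $\mathbb F_t$ to $\mathbb F$. Take $\mathcal V'$ to be the image of the space above. ∎

We turn to the theorem. We may assume that $X$ has more than $S$ points and that $S$ is large. Let $T_j=P_{Z_{j-1}}(z_j)$, so that $1=T_1\ge\dots\ge T_S>0$. Put $T=T_S$ and $L=\log(1/T)$. Then $P_{Z_S}\le T$ on $X$.

**Step 1: a volume bound.** This step follows the determinant argument of DeVore et al. [2013]. For any $b\ge1$ landmarks, the vectors $k_z$ have Gram determinant at least $T^{2b}$. Suppose they all lie within $\epsilon\le1$ of a subspace of dimension at most $b/2$. Then at least $b/2$ of their singular values are at most $\sqrt S\epsilon$, and all are at most $C\sqrt S$. Therefore
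$$T^2\le CS\epsilon.\tag{7}$$
Apply this to all the landmarks and the polynomials of degree less than $\lfloor(S/2)^{1/N}\rfloor$. By (F2),
$$L\ge cS^{1/N}\log S,\qquad\text{and so}\qquad\log S\le C\log L.\tag{8}$$

**Step 2: every subset of landmarks supports many polynomials.** Put
$$\Delta=L^{\frac{N+1}{N+2}}\log L,\qquad t=\lceil3L/\Delta\rceil,\qquad n_1=\lceil2\Delta\rceil .$$
Let $B\subset[S]$ be nonempty. Let $r$ be the number of singular values above $e^{-\Delta}$ of the map $f\mapsto(f(z_i))_{i\in B}$. The corresponding singular vectors span a subspace within $e^{-\Delta}$ of every $k_{z_i}$ with $i\in B$. If $r\le|B|/(4t^{N+1})$, Lemma 3 would let us use (7) with $\epsilon=\sqrt2\,T^3$. This gives $1\le CST$, contradicting (8). Hence $r>|B|/(4t^{N+1})$.

Truncating $f$ below degree $n_1$ changes the map by at most $C\sqrt Se^{-2\Delta}\le\frac12e^{-\Delta}$. So there is a space $\mathcal Q_B$ of polynomials of degree less than $n_1$ with
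$$\dim\mathcal Q_B\ge\frac{|B|}{4t^{N+1}},\qquad\Big(\sum_{i\in B}|q(z_i)|^2\Big)^{1/2}\ge\tfrac12e^{-\Delta}\|q\|\quad(q\in\mathcal Q_B).\tag{9}$$

**Step 3: one relation gives many.** Let $f_1,\dots,f_S$ be the Gram–Schmidt basis of $\phi(z_1),\dots,\phi(z_S)$, and put $W_j(x)=\langle\phi(x),f_j\rangle/T_j$. The greedy rule gives $|W_j|\le1$ on $X$. The matrix $W=(W_j(z_i))_{i,j}$ is unit lower triangular.

Fix $x\in X$ and write $c_i=c_i(x)$. Back substitution in $\sum_ic_iW_j(z_i)=W_j(x)$ gives $\Lambda(x)\le2^S$. Consider the signed measure $\nu=\delta_x-\sum_ic_i\delta_{z_i}$ and its moments $m_\alpha=\int z^\alpha e^{-|z|^2/2}d\nu$. For every multi-index $\alpha$,
$$\Big\|\int z^\alpha\phi(z)\,d\nu\Big\|^2=\sum_\beta\frac{m_{\alpha+\beta}^2}{\beta!},$$
and for $\alpha=0$ this is at most $T^2$.

Let $|\alpha|<n_1$ and $n_2=\lceil L\rceil+S$. For $|\beta|<n_2$ we have $(\alpha+\beta)!/\beta!\le(n_1+n_2)^{n_1}$, so these terms sum to at most $(n_1+n_2)^{n_1}T^2$. By (F2), the square root of the remaining sum is at most $C^{n_1}2^Se^{-n_2}\le C^{n_1}T$. Since $n_1+n_2\le L^C$, (F3) gives
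$$\Big\|\int q\,\phi\,d\nu\Big\|\le L^{Cn_1}T\|q\|\qquad(\deg q<n_1).$$
Pair this vector with $f_j$, divide by $T_j\ge T$, and use $|q(x)W_j(x)|\le C\|q\|$. We obtain
$$\Big|\sum_ic_i\,q(z_i)\,W_j(z_i)\Big|\le\Theta\|q\|\qquad(j\in[S]),\tag{10}$$
where $\Theta=\exp(C\Delta\log L)\ge e^{3\Delta}$.

**Step 4: large coefficients become rare.** For $l\ge1$ let $B_l=\{i:|c_i|\ge\Theta^l\}$, and let $W^{(l)}$ be the principal submatrix of $W$ on $B_l$. Suppose $B_{l+1}$ is nonempty. For $q\in\mathcal Q_{B_{l+1}}$, form the row vector $v=(c_iq(z_i))_{i\in B_l}$. By (9),
$$|v|\ge\tfrac12\Theta^{l+1}e^{-\Delta}\|q\| .$$
The indices outside $B_l$ contribute at most $CS\Theta^l\|q\|$ to the sum in (10). Hence
$$|vW^{(l)}|\le CS^{3/2}\Theta^l\|q\|\le e^{-\Delta}|v| .$$
So $W^{(l)}$ has at least $|B_{l+1}|/(4t^{N+1})$ singular values not exceeding $e^{-\Delta}$. All its singular values are at most $S$, and their product is $1$. Taking logarithms and using $t\le4L/\Delta$ and (8), we get
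$$\frac{|B_l|}{|B_{l+1}|}\ge\frac{\Delta}{4t^{N+1}\log S}\ge\frac{c(\log L)^{N+2}}{\log S}\ge2 .$$
Thus $B_l$ is empty for $l>1+\log_2S$, and
$$\log\big(2+\Lambda(x)\big)\le C\log S\,\log\Theta\le CL^{\frac{N+1}{N+2}}\log^3L .$$
Lemma 2 now gives $h(X,Z_S)\le CL^{-1/(N+2)}\log^4L$. The right side decreases for large $L$, and $L\ge cS^{1/N}$ by (8). This proves the theorem. ∎

Lemma 2 and (8) also give $\operatorname{dist}(x,Z_S)\le CS^{-1/N}\log(2+\Lambda(x))$ for $x\in X$. Applied to the origin in the construction of A.2, this proves the bound on the Lebesgue constant stated in Section 3.1.

### A.4 Proof of Theorem 3

The coefficient bound below is the usual maximal-volume argument [Gu and Eisenstat, 1996]; see Karvonen et al. [2019] for a kernel version.

Let $G$ be the Gram matrix of the landmarks. The squared distance from $\phi(z_j)$ to the span of the others is $1/[G^{-1}]_{jj}$. Replacing $z_j$ by $x$ therefore multiplies $\det G$ by
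$$c_j(x)^2+P_Z(x)^2\,[G^{-1}]_{jj}.$$
If this is at most $4$ for all $j$, then $\Lambda(x)\le2S$ and $P_Z(x)^2\le4S\lambda_{\min}(G)$. By (F2) with $n=\lfloor(S/2)^{1/N}\rfloor$, we have $\lambda_{\min}(G)\le CSn^{-2n/3}$. For large $S$, Lemma 2 thus applies with $L=cS^{1/N}\log S$ and gives $h(X,Z)\le CS^{-1/N}\log S$. Bounded $S$ is absorbed into the constant.

Çivril and Magdon-Ismail [2009] prove that $S$ vectors chosen greedily by largest residual from a finite set span at least $1/S!$ times the maximum volume. The greedy Gram determinant is therefore within a factor $(S!)^2$ of the maximum. At most $\log_2S!\le S\log_2S$ successive exchanges can each multiply it by more than $4$. ∎

### A.5 Proof of Theorem 4

Put $g_i=\psi'(y_i\langle w^\star,\phi(x_i)\rangle)\,y_i\phi(x_i)$, so that $w^\star=-\frac1M\sum_ig_i$. Let $\bar g_s$ be the mean of the $g_i$ over $\mathcal C_s$, and let
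$$v=\frac1M\sum_s\sum_{i\in\mathcal C_s}\|g_i-\bar g_s\|^2 .$$
The gradient $\nabla p_k(w^\star)$ is the difference between the local and global means of the $g_i$. The variance formula for sampling without replacement gives
$$\mathbb E\|\nabla p_k(w^\star)\|^2=\frac{K-1}{M^2}\sum_s\frac{|\mathcal C_s|}{|\mathcal C_s|-1}\sum_{i\in\mathcal C_s}\|g_i-\bar g_s\|^2\ \in\ \Big[\frac v{2m},\frac{2v}m\Big].$$
The function $p_k$ is $1$-strongly convex and $(1+\lambda')$-smooth, and $\mathbb E\,p_k(w^\star)=p^\star$. Therefore
$$\frac v{4(1+\lambda')m}\le\mathbb E\,[p^\star-p_k^\star]\le\frac vm.\tag{11}$$

For the upper bound, note that $\|w^\star\|^2\le2p(0)=\lambda$ and that $\phi$ is $1$-Lipschitz. So the $g_i$ are bounded, and $\|g_i-g_j\|\le C|x_i-x_j|$ when $y_i=y_j$. The same inequality holds when $y_i\ne y_j$, because then $|x_i-x_j|\ge\gamma$. Every stratum has diameter at most $2h$, and hence $v\le Ch^2$.

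For the lower bound, assume $h>0$ and choose $x\in X$ at distance $h$ from its landmark $z$. Repeat each of $x$ and $z$ exactly $nK$ times, repeat every other point $K$ times, and let $n\to\infty$. Write the two gradients as $g_x=\alpha\phi(x)$ and $g_z=\alpha'\phi(z)$, and put $A=\max(|\alpha|,|\alpha'|)$. Then $\|w^\star\|\le A+o(1)$, while the form of $\psi$ gives $A\ge\lambda'(1-\theta-\|w^\star\|)$. Consequently
$$A\ge\frac{\lambda'(1-\theta)}{1+\lambda'}-o(1).$$
Each of the unit vectors $\phi(x),\phi(z)$ is at distance $\sqrt{1-e^{-h^2}}\ge ch$ from the line spanned by the other. So $\|g_x-g_z\|\ge ch$ for large $n$. The two points lie in one stratum and each carries a fraction $\frac12-o(1)$ of the data. Hence
$$v\ge\big(\tfrac14-o(1)\big)\|g_x-g_z\|^2\ge ch^2,$$
and (11) completes the proof. ∎
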